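# A Short Proof for the Two-Color Case of Colorful Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C_1, C_2 \subset \mathbb{Q}^d$ be two sets of $d$ points, each with $\boldsymbol b \in \mathbb{Q}^d$ in its positive span, and let $k \in \{0,\dots,d\}$. By the colorful Carathéodory theorem, $\boldsymbol b$ is a nonnegative combination of at most $k$ points of $C_1$ and at most $d-k$ points of $C_2$. Meunier, Mulzer, Sarrabezolles, and Stein showed how to find such points in weakly-polynomial time, by binary search over a family of linear programs in general position.

We give a simpler proof of their theorem. It rests on Carathéodory's elimination step and a walk along the boundary of a convex polygon. It needs no objective function, no general position, and no perturbation. Once $\boldsymbol b$ has been written as a nonnegative combination of each of the two sets, the algorithm is strongly polynomial.

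## 1 Introduction

The colorful Carathéodory theorem says that if sufficiently many point sets each generate a given point, then so does a selection of one point from each set. We write $\operatorname{pos}(C)$ for the set of nonnegative linear combinations of the points in $C$. The cone version of the theorem is as follows.

**Theorem 1 ([1])** *If $\boldsymbol b \in \mathbb{R}^d$ lies in the positive span of each of the sets $C_1,\dots,C_d \subset \mathbb{R}^d$, then it lies in the positive span of a set formed by taking at most one point from each $C_i$.*

Bárány and Onn [2] initiated the algorithmic study of this theorem under the name *colorful linear programming*. We consider the case of two *color classes* $C_1, C_2 \subset \mathbb{Q}^d$ of size $d$, with $\boldsymbol b \in \operatorname{pos}(C_1) \cap \operatorname{pos}(C_2)$. An *$(l_1,l_2)$-colorful choice* consists of at most $l_1$ points of the first color and at most $l_2$ points of the second. As usual, a point in both classes is treated as two copies, one of each color. Theorem 1, applied to $k$ copies of $C_1$ and $d-k$ copies of $C_2$, yields a $(k,d-k)$-colorful choice $C$ with $\boldsymbol b \in \operatorname{pos}(C)$. The task is to compute one.

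Meunier, Mulzer, Sarrabezolles, and Stein [7, Theorem 5] solved this problem in weakly-polynomial time.¹ They interpolate between two generic cost vectors, analyze how the optimal basis changes, and bound the distance between changes from below so that a binary search terminates. Their later paper [8] supplies the perturbations that ensure general position. To our knowledge, this is the simplest proof known so far. A recent preprint of Hajiaghayi [5] gives a Las Vegas algorithm with polynomial expected running time for the convex version of the full colorful Carathéodory problem. That result is far more general, and it relies on mixed-volume approximation and geometric sampling.

We keep two ideas from [7]: to work in the polyhedron of all nonnegative representations of $\boldsymbol b$, and to trap a solution between two vertices that lie on opposite sides of the budget $k$. The new step is to cut the polyhedron with a plane through these two vertices. Walking around the resulting polygon gives a new pair that together uses fewer points, so fewer than $d$ rounds suffice. Replacing a pair of solutions by a closer pair on opposite sides of a budget is a known strategy. Berger et al. [3] use it for matchings, where the intermediate solutions come from the symmetric difference. Our proof uses neither Theorem 1 nor any lemma from [7, 8].

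¹ In [7], the budgets are printed as $(\lceil rd\rceil, \lfloor rd\rfloor)$ for $r \in [0,1]$. The intended second budget is $\lfloor (1-r)d\rfloor = d - \lceil rd \rceil$, which appears in the proof there and agrees with the formulation in [8]. Thus $k = \lceil rd\rceil$. Our result also gives the printed version whenever the two budgets sum to at least $d$, in particular for $r \ge 1/2$. If they sum to less than $d$, an instance in general position has no solution.

## 2 Two Color Classes

Let $A \in \mathbb{Q}^{d\times 2d}$ have the points of $C_1$ and $C_2$ as its columns. We call a column index *red* if it belongs to $C_1$ and *blue* if it belongs to $C_2$. Set

$$P = \{\boldsymbol p \in \mathbb{R}^{2d} \mid A\boldsymbol p = \boldsymbol b,\ \boldsymbol p \ge \boldsymbol 0\}.$$

The *support* $\operatorname{supp}(\boldsymbol p)$ is the set of indices $j$ with $p_j \neq 0$. We are looking for a point of $P$ whose support has at most $k$ red and at most $d-k$ blue indices. For two points, we write

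$$S(\boldsymbol x,\boldsymbol y) = \operatorname{supp}(\boldsymbol x) \cup \operatorname{supp}(\boldsymbol y).$$

Recall that a point of $P$ is a vertex if and only if the columns in its support are linearly independent. In particular, the support of a vertex has size at most $d$.

### 2.1 A Walk Around a Polygon

The first lemma is the classical elimination step from the proof of Carathéodory's theorem.

**Lemma 2** *Given $\boldsymbol q \in P$, we can compute a vertex $\boldsymbol w$ of $P$ with $\operatorname{supp}(\boldsymbol w) \subseteq \operatorname{supp}(\boldsymbol q)$.*

**Proof.** If $\boldsymbol q$ is not a vertex, there is a $\boldsymbol z \ne \boldsymbol 0$ with $A\boldsymbol z = \boldsymbol 0$ and $\operatorname{supp}(\boldsymbol z) \subseteq \operatorname{supp}(\boldsymbol q)$. After a change of sign, $\boldsymbol z$ has a positive entry. Replace $\boldsymbol q$ by $\boldsymbol q - \theta \boldsymbol z$, where $\theta = \min\{q_j/z_j \mid z_j > 0\}$. The new point lies in $P$, and its support is a proper subset of the old one. Repeat. ◻

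The second lemma connects two vertices by a short sequence in which each consecutive pair uses fewer columns.

**Lemma 3** *Let $\boldsymbol x, \boldsymbol y$ be vertices of $P$ such that $S = S(\boldsymbol x,\boldsymbol y)$ has size at least $d+2$. Then we can compute vertices $\boldsymbol x = \boldsymbol w_0, \boldsymbol w_1, \dots, \boldsymbol w_m = \boldsymbol y$ of $P$, with $m \le |S|$, such that $S(\boldsymbol w_{i-1},\boldsymbol w_i) \subsetneq S$ for $i = 1,\dots,m$.*

**Proof.** The solutions of $A\boldsymbol p = \boldsymbol b$ that vanish outside $S$ form an affine space of dimension at least $|S| - d \ge 2$. Choose a two-dimensional plane $H$ in this space through $\boldsymbol x$ and $\boldsymbol y$, and let

$$Q = H \cap P = \{\boldsymbol p \in H \mid p_j \ge 0 \text{ for all } j \in S\}.$$

The midpoint of $\boldsymbol x$ and $\boldsymbol y$ satisfies all these inequalities strictly. Hence $Q$ is a two-dimensional convex polygon, possibly unbounded. It has at most $|S|$ edges, and along each edge some coordinate $j \in S$ vanishes.

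Since $\boldsymbol x$ and $\boldsymbol y$ are vertices of $P$, they are vertices of $Q$. The boundary of a convex polygon with a vertex is connected, so we can follow it from $\boldsymbol x$ to $\boldsymbol y$. Let $\boldsymbol x = \boldsymbol q_0, \dots, \boldsymbol q_m = \boldsymbol y$ be the vertices of $Q$ on this walk. Consecutive ones share an edge, so $S(\boldsymbol q_{i-1},\boldsymbol q_i) \subsetneq S$. Now apply Lemma 2 to each $\boldsymbol q_i$ to obtain $\boldsymbol w_i$. This leaves $\boldsymbol x$ and $\boldsymbol y$ unchanged and enlarges no support. ◻

### 2.2 The Algorithm

Call a vertex of $P$ *light* if its support has at most $k$ red indices, and *heavy* otherwise.

1. Write $\boldsymbol b$ as a nonnegative combination of $C_2$, and also of $C_1$. By Lemma 2, turn these into a vertex $\boldsymbol x$ with only blue indices and a vertex $\boldsymbol y$ with only red indices. If $\boldsymbol y$ is light, it is a solution, and we return it. Otherwise, $\boldsymbol x$ is light and $\boldsymbol y$ is heavy.
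2. While $|S(\boldsymbol x,\boldsymbol y)| \ge d+2$, compute the sequence from Lemma 3. Let $\boldsymbol w_i$ be its first heavy vertex, and replace $(\boldsymbol x,\boldsymbol y)$ by $(\boldsymbol w_{i-1},\boldsymbol w_i)$.
3. Return $\boldsymbol x$.

Each round of Step 2 keeps $\boldsymbol x$ light and $\boldsymbol y$ heavy, and it shrinks $S(\boldsymbol x,\boldsymbol y)$. This set starts with at most $2d$ indices, so after at most $d-1$ rounds it has at most $d+1$. At least $k+1$ of these are red, because $\boldsymbol y$ is heavy. Hence at most $d-k$ are blue. The support of $\boldsymbol x$ therefore has at most $d-k$ blue indices, and it has at most $k$ red ones because $\boldsymbol x$ is light. So $\boldsymbol x$ is a solution.

### 2.3 Complexity

The two initial combinations can be found in weakly-polynomial time, since linear programming over the rationals is polynomial [6]. If each color class is linearly independent, it suffices to solve two systems of linear equations. The rest is routine linear algebra.

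We clear denominators so that $A$ and $\boldsymbol b$ are integral. Let $\Delta \ge 2$ bound the absolute values of the subdeterminants of $(A \mid \boldsymbol b)$. By Hadamard's inequality, we can take $\log \Delta$ polynomial in the input size. Gaussian elimination uses $O(d^3)$ operations on numbers of polynomial size [4]. By Cramer's rule, it yields linear dependencies with integer entries of absolute value at most $\Delta$, and it recovers a vertex from its support as an integer vector over a common denominator, all bounded by $\Delta$.

Lemma 2 performs at most $2d$ steps, so it takes $O(d^4)$ operations. If $\boldsymbol q = \boldsymbol u/D$ with $\boldsymbol u$ and $D$ integral, one step produces $(z_j \boldsymbol u - u_j \boldsymbol z)/(z_j D)$ for some $j$. This adds only $O(\log\Delta)$ bits to each number. We recompute the final vertex from its support, so sizes do not accumulate between rounds.

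For Lemma 3, pick an index $j$ with $x_j \ne y_j$. The dependencies among the columns in $S$ form a space of dimension at least two, so there is a nonzero one, $\boldsymbol z$, with $z_j = 0$. We take

$$H = \{\boldsymbol x + s(\boldsymbol y - \boldsymbol x) + t\boldsymbol z \mid s,t \in \mathbb{R}\}.$$

To find the vertices of $Q$, we intersect all pairs of its defining lines and test feasibility. This takes $O(d^3)$ operations on numbers with $O(\log \Delta)$ bits. Two of these vertices are adjacent exactly if a coordinate in $S$ vanishes at both, which gives the walk. With its $O(d)$ calls to Lemma 2, a round takes $O(d^5)$ operations. We have proved the following.

**Theorem 4** *Let $\boldsymbol b \in \mathbb{Q}^d$, let $C_1, C_2 \subset \mathbb{Q}^d$ be sets of size $d$ with $\boldsymbol b \in \operatorname{pos}(C_1) \cap \operatorname{pos}(C_2)$, and let $k \in \{0,\dots,d\}$. A $(k,d-k)$-colorful choice $C$ with $\boldsymbol b \in \operatorname{pos}(C)$ can be computed deterministically in weakly-polynomial time.*

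*If $\boldsymbol b$ is given as a nonnegative rational combination of each color class, or if each color class is linearly independent, the algorithm is strongly polynomial: it uses $O(d^6)$ arithmetic operations and comparisons on numbers of polynomial size.*

If exactly $k$ and $d-k$ points are required, as in [8], we add arbitrary points of the appropriate colors.

The two proofs differ in how they measure progress. In [7], the measure is the length of a real interval. This calls for generic costs, a description of the optimal bases through reduced costs, a lower bound on the interval lengths, and a linear program in every round. Here, the measure is the integer $|S(\boldsymbol x,\boldsymbol y)|$, and the argument treats degenerate and nondegenerate inputs alike.

## 3 An Application to Labeled Polyhedra

Step 2 does not depend on what "light" and "heavy" mean. It therefore applies to any labeling of the vertices of a polyhedron in standard form.

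**Theorem 5** *Let $P = \{\boldsymbol p \in \mathbb{R}^n \mid A\boldsymbol p = \boldsymbol b,\ \boldsymbol p \ge \boldsymbol 0\}$ with $A$ and $\boldsymbol b$ rational, and suppose that an oracle labels each vertex of $P$ as light or heavy. Given a light and a heavy vertex, we can find an edge of $P$ with one endpoint of each kind in strongly polynomial time, using $O(n^2)$ oracle calls.*

**Proof.** The size assumption in Lemma 3 serves only to ensure that the solutions of $A\boldsymbol p = \boldsymbol b$ vanishing outside $S$ form a space of dimension at least two. We run Step 2 for as long as this dimension condition holds. There are at most $n$ rounds, each with at most $n+1$ oracle calls, and Section 2.3 applies with $n$ columns in place of $2d$. At the end, the space is the line through $\boldsymbol x$ and $\boldsymbol y$. Its intersection with $P$ is the face on which all coordinates outside $S$ vanish. This face is one-dimensional and contains the vertices $\boldsymbol x$ and $\boldsymbol y$, so it is the desired edge. ◻
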